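\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}_0}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bV}{\mathbf{V}}

\title{Optimal size accuracy of conditional independence tests\\ in binary single-index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

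\begin{document}
\maketitle

\begin{abstract}
We ask how close to distribution-free a test of conditional independence of a binary $Y$ and a real-valued $Z$ can be, when both depend on a bounded continuous covariate $X\in\R^d$ through one unknown index $X^\top\beta$. The dimension $d$ is fixed, the links have H\"older smoothness $s\ge1$, and the slope of the link of $Y$ is bounded away from zero. For a natural class of root-$n$ alternatives, the limiting problem is to test a Brownian bridge for drift. Take a test for that problem whose power function first departs from the level at order $k$. We prove that any sequence of tests with this local power has worst-case size error at least of order $n^{-r_k}$, where
\[
r_k=\left(2s-\tfrac12\right)k-s(d-1)\left\{1-(1-1/d)^k\right\}.
\]
We construct tests that attain this rate, up to a power of $\log n$, without knowledge or smoothness of the law of $X$. For the Cram\'er--von Mises power function and $s=2$, the exponent is $3+6/d-2/d^2$. Thus the dimension matters, although the index can be estimated at essentially the parametric rate.
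\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(X_i,Y_i,Z_i)_{i=1}^n$ be i.i.d.\ copies of $(X,Y,Z)\in\R^d\times\{0,1\}\times\R$. The hypothesis of interest is that $Y$ and $Z$ are independent given $X$. For continuous $X$ and without further structure, no valid test has power \citep{shah}. \citet{ekw} therefore let the conditional laws of $Y$ and of $Z$ depend on $X$ through a common index $X^\top\beta$; see also \citet{song}. They rank the $Z_i$ within strips of the estimated index and prove that a normalized two-sample process of these ranks converges to a standard Brownian bridge. The main attraction of the resulting tests is that they are distribution-free: in the limit, the rejection probability is constant over the null hypothesis.

We determine how far this property can be strengthened. The \emph{size error} of a test is the largest absolute difference, over the null hypothesis, between its rejection probability and the nominal level. In regular finite-dimensional problems, one can reduce such errors by further and further powers of $n$ without affecting local power, for instance by iterating the bootstrap \citep{beran,hall}. We show that here this process must stop, and we find where.

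Our results are for fixed $d$, bounded covariates with a density that is bounded below on some ball, links of H\"older smoothness $s\ge1$, and a link for $Y$ with slope bounded away from zero. Let $k$ be the order of the first nonvanishing derivative of the limiting local power function. Then the best possible size error is $n^{-r_k}$, with $r_k$ as in the abstract, up to a power of $\log n$. The lower bound covers all tests. It also shows that a test with exactly constant size has no power against an explicit family of alternatives. For $d=1$, the exponent is linear in $k$. For $d\ge2$, it contains a geometric term that is due to the unknown direction. This term arises in the lower bound from $k$ oscillations of different frequencies that have to share one direction, and in the upper bound from approximating products of $k$ functions of one index.

That constant size, or similarity, can conflict with power is classical; see \citet{linnik}. Minimax bounds on coverage error go back to \citet{halljing}, for a mean. \citet{ccf} obtain such bounds for Wald-type intervals in local polynomial regression. For conditional independence, \citet{kim} bound the excess size of local permutation tests under smoothness conditions and show that their conditions for validity are tight for that class of tests; see \citet{chb} for recent work on the power of these tests. To our knowledge, no lower bound for all tests, and no optimal rate, was available for the size error in a single-index model.

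Our proofs use several known ideas. Imitating dependence by a common perturbation of two nuisance functions is the device of \citet{robins09}. We apply it to derivatives of the power function, at amplitudes too small to be detected. The tests combine the product that \citet{mcleish} used to prove central limit theorems, bias removal by projection in the spirit of \citet{robins08}, and a variant of the sparse tensor approximation of \citet{smolyak}.

Section~\ref{sec:model} specifies the model and the local alternatives. Section~\ref{sec:test} presents the lower bound and the tests that attain it, and Section~\ref{sec:exp} evaluates the exponents. The proofs are in Section~\ref{sec:proofs}.

\section{Model setup}\label{sec:model}

Fix $d\ge1$, $s\ge1$, $K\ge10$ and $\alpha\in(0,1)$, and put $\ell=\lceil s\rceil-1$. For $h:[-1,1]\to\R$, let $\|h\|_s$ be the maximum of $\|h\|_\infty,\dots,\|h^{(\ell)}\|_\infty$ and the H\"older constant of order $s-\ell$ of $h^{(\ell)}$. This norm dominates the Lipschitz constant of $h$. The null hypothesis $\cP$ consists of all laws of $(X,Y,Z)$ for which, for some unit vector $\beta$,
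\begin{equation}\label{eq:null}
\PP(Y=1\mid X,Z)=g(X^\top\beta),\qquad \PP(Z\le z\mid X)=H_z(X^\top\beta),\quad z\in\R,
\end{equation}
and the following two assumptions hold.

\begin{assumption}\label{a1}
$\|X\|\le1$, and $X$ has a Lebesgue density that is at least $1/K$ on some ball of radius $1/K$.
\end{assumption}

\begin{assumption}\label{a2}
For each $v$, $z\mapsto H_z(v)$ is a continuous distribution function. Further, $\|g\|_s\le K$, $\sup_z\|H_z\|_s\le K$, $1/K\le g\le1-1/K$, and $g(v)-g(v')\ge(v-v')/K$ for $v>v'$.
\end{assumption}

The smoothness in \citet{ekw} corresponds to $s=2$, but the two sets of conditions are not nested. They assume that the index has a smooth distribution and that a root-$n$ consistent estimator of $\beta$ is given. We require no smoothness of the law of $X$, and we use the slope condition to construct an estimator.

A test is a measurable function $\phi_n$ of the sample with values in $[0,1]$. Its size error is
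\[
\Delta(\phi_n)=\sup_{P\in\cP}|\E_P\phi_n-\alpha|.
\]

For $P\in\cP$, write $\varepsilon=Y-g(X^\top\beta)$, $\sigma^2=\E_P\varepsilon^2\ge1/(2K)$ and $U=H_Z(X^\top\beta)$. Then $U$ is uniform on $[0,1]$ and independent of $(X,Y)$. Let $\cA$ be the set of bounded measurable functions on $[0,1]$ with integral zero. For $a\in\cA$ and $n\ge2K\|a\|_\infty^2$, define the alternative $P_{n,a}$ by
\[
\frac{dP_{n,a}}{dP}=1+\frac{\varepsilon\,a(U)}{\sigma\sqrt n}.
\]
The laws of $(X,Y)$ and of $(X,Z)$ are the same as under $P$. Hence both single-index relations continue to hold, and only conditional independence fails. The power against $P_{n,a}$ is
\begin{equation}\label{eq:power}
\pi_n(P,a)=\E_P\left[\phi_n\prod_{i=1}^n\left(1+\frac{\varepsilon_i\,a(U_i)}{\sigma\sqrt n}\right)\right].
\end{equation}
We use this formula as the definition of $\pi_n(P,a)$ for all $n$.

The test process of \citet{ekw} is, up to sign, a rank analogue of
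\[
\frac1{\sigma\sqrt n}\sum_{i=1}^n\varepsilon_i\left(1\{U_i\le u\}-u\right),\qquad u\in[0,1].
\]
Under $P_{n,a}$, the displayed process converges weakly to $B(u)+\int_0^ua$, with $B$ a standard Brownian bridge. This motivates the following definitions. A \emph{limit test} is a Borel function $\psi:C[0,1]\to[0,1]$ such that $\E\psi(B)=\alpha$ and $\psi(B)$ is not almost surely constant. Its power function is
\begin{equation}\label{eq:limit}
\pi_\psi(a)=\E\psi\Bigl(B+\int_0^\cdot a\Bigr)=\E\left[\psi(B)\exp\Bigl(\int a\,dB-\tfrac12\|a\|_2^2\Bigr)\right].
\end{equation}
Its \emph{order} is the smallest $k\ge1$ such that $t\mapsto\pi_\psi(ta)$ has a nonzero $k$th derivative at $0$ for some $a\in\cA$.

Let $f_l(u)=\sqrt2\cos(\pi lu)$ and $\xi_l=\int f_l\,dB$, for $l\ge1$. These are the components of \citet{dk}. They are independent standard normal variables that determine $B$, and $\int B^2=\sum_l\xi_l^2/(\pi l)^2$.

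\begin{lemma}\label{lem:order}
Every limit test has a finite order $k$, and $\psi(B)-\alpha$ is orthogonal to all polynomials of degree less than $k$ in the $\xi_l$. The one-sided test $1\{\int B>c\}$ has order $1$, and the Cram\'er--von Mises test $1\{\int B^2>c\}$ has order $2$.
\end{lemma}

\begin{proof}
For $\|a\|_2=1$, \eqref{eq:limit} shows that the $j$th derivative is $\E[\psi(B)\mathrm{He}_j(\int a\,dB)]$, with $\mathrm{He}_j$ the Hermite polynomial. Let $a$ range over the normalized finite linear combinations of the $f_l$. By polarization, the variables $\mathrm{He}_j(\int a\,dB)$ with $j<k$ span the polynomials of degree less than $k$. Since the polynomials are dense in $L^2$, the first statement follows. The one-sided test is correlated with $\int B$, hence with some $\xi_l$. The Cram\'er--von Mises test is even in $B$ and is correlated with $\int B^2$, hence with some $\xi_l^2$.
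\end{proof}

\section{Testing with nearly constant size}\label{sec:test}

Put $q=1-1/d$ and define frequencies $\omega_0\le\omega_1\le\dots\le n$ by
\begin{equation}\label{eq:omega}
\omega_0=\sqrt n,\qquad \omega_j\left(\omega_j/\omega_{j-1}\right)^{d-1}=n,\quad j\ge1.
\end{equation}
Then $\omega_j=n^{1-q^j/2}$ for $j\ge1$, and
\begin{equation}\label{eq:rk}
n^{-k/2}(\omega_1\cdots\omega_k)^{2s}=n^{r_k},\qquad r_k=\left(2s-\tfrac12\right)k-s(d-1)(1-q^k).
\end{equation}
With $r_0=0$, we have $r_k-r_{k-1}\ge s-\frac12\ge\frac12$.

The idea behind \eqref{eq:omega} is the following. Adding a common oscillation of frequency $\omega$ and amplitude $\omega^{-s}$ to both links imitates a conditional covariance of order $\omega^{-2s}$, provided that the oscillation is hidden among more than $n$ distinguishable candidates. A $k$th derivative requires $k$ oscillations, all in the same direction. The data fix this direction up to $1/\omega_0$, and the first $j-1$ oscillations fix it up to $1/\omega_{j-1}$. For the $j$th, there remain about $\omega_j$ frequencies in each of $(\omega_j/\omega_{j-1})^{d-1}$ directions.

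The lower bound only uses power near one law. Let $P_\beta\in\cP$ be the law under which $X$ is uniform on the unit ball, the link of $Y$ is $g_*(v)=1/2+v/4$, and $Z$ is uniform on $[0,1]$ and independent of $(X,Y)$. Write $P_*=P_{\beta_*}$ with $\beta_*=(1,0,\dots,0)^\top$.

\begin{theorem}\label{t1}
Let $k\ge1$ and $a\in\cA$. There is a constant $C=C(d,s,k,a)$ such that, for every $n$ and every test $\phi_n$,
\begin{equation}\label{eq:main}
\left|\frac{d^k}{dt^k}\pi_n(P_*,ta)\Big|_{t=0}\right|\le C\left(n^{r_k}\Delta(\phi_n)+\frac1n\right)^{1/(4sk+1)}.
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item[(i)] If $\pi_n(P_*,\cdot)\to\pi_\psi$ pointwise on $\cA$, for a limit test $\psi$ of order $k$, then
\[
\liminf_{n\to\infty}n^{r_k}\Delta(\phi_n)>0.
\]
\item[(ii)] If $\Delta(\phi_n)=o(n^{-r_k})$, then
$\limsup_{n\to\infty}|\pi_n(P_*,a)-\alpha|\le\frac12\bigl(\sum_{j>k}\|a\|_2^{2j}/j!\bigr)^{1/2}$.
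\item[(iii)] If $\Delta(\phi_n)=0$, then $\pi_n(P_*,a)=\alpha$.
\end{enumerate}
\end{theorem}

By (ii), tests whose size error vanishes faster than every power of $n$ have trivial limiting power against all the local alternatives at $P_*$.

We now construct tests that attain the bound. Fix a limit test $\psi$ of order $k$. By Lemma~\ref{lem:trig} below, $\psi(B)$ can be approximated by $\tilde\psi(\xi)$, where $\xi=(\xi_1,\dots,\xi_p)^\top$ and $\tilde\psi(x)=\sum_\lambda c_\lambda e^{\im\lambda^\top x}$ is a real-valued trigonometric polynomial. This means that the sum runs over finitely many $\lambda\in\R^p$. For $\bl=(l_1,\dots,l_j)\in\{1,\dots,p\}^j$, put
\[
b_\bl=\E\,\partial_{l_1}\cdots\partial_{l_j}\tilde\psi(\xi)=\sum_\lambda c_\lambda e^{-\|\lambda\|^2/2}\prod_{t=1}^j(\im\lambda_{l_t}).
\]
The approximation can be chosen such that
\begin{equation}\label{eq:trig}
0<\inf\tilde\psi\le\sup\tilde\psi<1,\qquad \E\tilde\psi(\xi)=\alpha,\qquad b_\bl=0\ \text{ for }1\le j<k.
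\end{equation}

Set
\[
m=\lceil\log n\rceil,\quad n_0=\lceil n/m\rceil,\quad N=n-n_0,\quad J=\lceil2r_k\rceil\ge k,\quad \kappa_0=14J+2.
\]
We describe the test for large $n$, and take it equal to $\alpha$ otherwise. The last $n_0$ observations form a pilot sample, from which we compute the estimator $\widehat\beta$ of Lemma~\ref{lem:index}. Partition the unit ball into $m$ strips $A_1,\dots,A_m$ of equal width, according to the value of $x^\top\widehat\beta$. For $i\le N$, consider the pilot observations in the strip of $X_i$. Let $\widehat g_i$ be the mean of their $Y$-values and $\widehat F_i$ the empirical distribution function of their $Z$-values, both zero if there are none. Define
\[
\widehat\sigma^2=\max\Bigl\{\frac1{2K},\frac1N\sum_{i\le N}\widehat g_i(1-\widehat g_i)\Bigr\},\qquad
\bY=(Y_i)_{i\le N},\qquad \bV_l=\bigl(f_l(\widehat F_i(Z_i))\bigr)_{i\le N}.
\]

Next, cut each strip into $\lceil\sqrt n\rceil$ thin strips of equal width. Divide the indices $i\le N$ in each thin strip, in their natural order, into groups of size $m$ and at most one smaller group. This gives $O(n/m)$ groups $G$, which we order by their smallest elements. Let $M$ be the orthogonal projection of $\R^N$ that subtracts group means, and define $S_G\in\R^p$ by
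\[
S_{G,l}=\frac1{\widehat\sigma\sqrt n}\sum_{i\in G}(M\bY)_i(M\bV_l)_i.
\]
Let $R_j$ act on $(\R^N)^{\otimes j}$ by keeping the entries $(i_1,\dots,i_j)$ whose groups are strictly increasing and setting the others to zero. Write
\[
\mathbf y_j=R_j(M\bY)^{\otimes j},\qquad \mathbf v_\bl=R_j(M\bV_{l_1}\otimes\dots\otimes M\bV_{l_j}).
\]
The leading part of the test is
\begin{equation}\label{eq:Phi0}
\Phi_0=\sum_\lambda c_\lambda e^{-\|\lambda\|^2/2}\prod_G(1+\im\lambda^\top S_G)
=\alpha+\sum_{j\ge k}\ \sum_{\bl\in\{1,\dots,p\}^j}\frac{b_\bl\,\langle\mathbf y_j,\mathbf v_\bl\rangle}{(\widehat\sigma\sqrt n)^j}.
\end{equation}
The first expression will show that $\Phi_0$ is close to $\tilde\psi(\sum_GS_G)$. The second, obtained by expanding the product, will give its conditional mean exactly.

To reduce the bias, let $W_j$ be the space of Lemma~\ref{lem:width} for the points $X_1,\dots,X_N$, with $b=\widehat\beta$, $\tau_0=\sqrt n/m^2$ and $\nu=n/m^{\kappa_0}$. Multiply its elements entrywise by the indicators of the $m^j$ sets $A_{t_1}\times\dots\times A_{t_j}$, evaluated at $(X_{i_1},\dots,X_{i_j})$, and then apply $R_jM^{\otimes j}$. Let $\Pi_j$ be the orthogonal projection onto the span of the resulting tensors. The test is
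\begin{equation}\label{eq:test}
\tilde\phi_n=\min\{1,\max\{0,\Phi_0-\Phi_1\}\},\qquad
\Phi_1=\sum_{j=k}^J\ \sum_{\bl\in\{1,\dots,p\}^j}\frac{b_\bl\,\langle\mathbf y_j,\Pi_j\mathbf v_\bl\rangle}{(\widehat\sigma\sqrt n)^j}.
\end{equation}
Letting $\tilde\psi$ approach $\psi$ slowly gives our second main result.

\begin{theorem}\label{t2}
Let $\psi$ be a limit test of order $k$. There are tests $\phi_n$ and a constant $\kappa=\kappa(d,s,k)$ such that, as $n\to\infty$,
\[
\Delta(\phi_n)=O\left(n^{-r_k}\log^\kappa n\right)
\qquad\text{and}\qquad
\sup_{P\in\cP}|\pi_n(P,a)-\pi_\psi(a)|\to0\quad\text{for all }a\in\cA.
\]
\end{theorem}

\begin{remark}
Randomization is not essential. The test is symmetric in the pilot observations, so the ranks of their first covariate provide an independent variable that is uniform on $n_0!$ values. Using it to randomize changes rejection probabilities by at most $1/n_0!$.
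\end{remark}

\begin{remark}
The size error counts deviations in both directions, as the notion of a distribution-free test requires. Control of the level alone is free: $\alpha\phi_n/(\alpha+\Delta(\phi_n))$ has level $\alpha$ for every $n$ and also satisfies Theorem~\ref{t2}. Theorem~\ref{t1} says that any level-$\alpha$ test with this local power is conservative, by at least a multiple of $n^{-r_k}$, somewhere in $\cP$.
\end{remark}

\section{Analysis of the exponents}\label{sec:exp}

Table~\ref{tab} gives the optimal exponents for the two limit tests in Lemma~\ref{lem:order}.

\begin{table}[ht]
\centering
\caption{Optimal exponent $r_k$ of the size error}\label{tab}
\medskip
\begin{tabular}{cl|c|cccc}
\hline\hline
$s$ & limit test & $r_k$ & $d=1$ & $d=2$ & $d=3$ & $d=5$\\
\hline
1 & one-sided & $1/2+1/d$ & $3/2$ & $1$ & $5/6$ & $7/10$\\
1 & Cram\'er--von Mises & $1+3/d-1/d^2$ & $3$ & $9/4$ & $17/9$ & $39/25$\\
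2 & one-sided & $3/2+2/d$ & $7/2$ & $5/2$ & $13/6$ & $19/10$\\
2 & Cram\'er--von Mises & $3+6/d-2/d^2$ & $7$ & $11/2$ & $43/9$ & $103/25$\\
\hline\hline
\end{tabular}
\end{table}

\subsection*{Effect of the unknown direction}
For $d=1$ the direction is known up to sign, and $r_k=kr_1$. For $d\ge2$ the exponents are smaller and their increments are strictly increasing. For example, $r_2-2r_1=s(d-1)/d^2$. Thus the optimal error for the Cram\'er--von Mises test is polynomially smaller than the square of the optimal error for the one-sided test.

\subsection*{Comparison with bootstrap refinements}
For smooth functions of means, the studentized bootstrap has error $O(n^{-1})$ in one-sided and $O(n^{-2})$ in symmetric two-sided problems \citep{hall}. Consider Lipschitz links, $s=1$. By the first two rows of the table, these two orders can be attained uniformly over $\cP$, with the respective local power functions, if and only if $d\le2$.

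\subsection*{Limitations}
The tests in Theorem~\ref{t2} serve to show that $r_k$ is the correct exponent. We have not optimized the power of the logarithm, and we do not recommend them for samples of moderate size. The exact logarithmic factor, and the case $s<1$, remain open.

\section{Proofs}\label{sec:proofs}

We first establish the auxiliary results and then deduce the theorems. Throughout, $c$ and $C$ are positive constants that may change from line to line.

\subsection*{Auxiliary results for the lower bound}

Fix $k\le n$, a real number $L\ge1$, and $a\in\cA$ with $\|a\|_2=1$. In this subsection, constants depend on $d,s,k,a$ only. Write $\E_*$ for expectation under $P_*$, and put $\eta_i=a(Z_i)$, $\varepsilon_{\beta,i}=Y_i-g_*(X_i^\top\beta)$ and $\Lambda_\beta=dP_\beta^n/dP_*^n$. Sums over $\bi$ and $\bi'$ run over ordered $k$-tuples of distinct elements of $\{1,\dots,n\}$. By \eqref{eq:power},
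\begin{equation}\label{eq:D0}
\frac{d^k}{dt^k}\pi_n(P_*,ta)\Big|_{t=0}=\frac{\E_*[\phi_nD_0]}{(\sigma\sqrt n)^k},\qquad D_0=\sum_\bi\prod_{j=1}^k\varepsilon_{\beta_*,i_j}\eta_{i_j}.
\end{equation}
Let $\theta=(\beta,t_1,\dots,t_k)$ have independent components. The direction $\beta$ is uniform on the set of unit vectors within distance $1/(L\sqrt n)$ of $\beta_*$, and $t_j$ is uniform on $[L\omega_j,2L\omega_j]$. Write $\E_\theta$ for the average over $\theta$, and define
\[
D_\theta=\Lambda_\beta\sum_{\bi,\bi'}\prod_{j=1}^k\varepsilon_{\beta,i_j}\,\eta_{i'_j}\exp\bigl\{\im t_j\beta^\top(X_{i_j}-X_{i'_j})\bigr\}.
\]
We show that $D_\theta$ is a derivative of the likelihood within the null hypothesis, and that its average is close to $D_0$.

\begin{proposition}\label{p1}
For every $\theta$ as above,
$|\E_*[\phi_nD_\theta]|\le CL^{2sk}n^{k/2}(n^{r_k}\Delta(\phi_n)+1/n)$.
If $\Delta(\phi_n)=0$, then $\E_*[\phi_nD_\theta]=0$.
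\end{proposition}

\begin{proof}
For $y\in[-1,1]^{k\times4}$, put
\begin{align*}
u_y(v)&=c_0\sum_{j=1}^k(L\omega_j)^{-s}(y_{j1}\cos t_jv+y_{j2}\sin t_jv),\\
\tilde u_y(v)&=c_0\sum_{j=1}^k(L\omega_j)^{-s}(y_{j3}\cos t_jv+y_{j4}\sin t_jv).
\end{align*}
Both functions have $\|\cdot\|_s$-norm at most $Cc_0$. Consider the law \eqref{eq:null} with $X$ uniform on the unit ball, direction $\beta$, and
\[
g=g_*+g_*(1-g_*)u_y,\qquad H_z=z+\tilde u_y\int_0^za,\quad z\in[0,1].
\]
It belongs to $\cP$ if the constant $c_0$ is small enough. Its rejection probability is the polynomial
\[
F(y)=\E_{P_\beta}\Bigl[\phi_n\prod_{i=1}^n\bigl(1+\varepsilon_{\beta,i}u_y(X_i^\top\beta)\bigr)\bigl(1+\eta_i\tilde u_y(X_i^\top\beta)\bigr)\Bigr],
\]
and $|F-\alpha|\le\Delta(\phi_n)$ on the cube. Differentiation gives
\begin{equation}\label{eq:deriv}
\prod_{j=1}^k(\partial_{y_{j1}}+\im\partial_{y_{j2}})(\partial_{y_{j3}}-\im\partial_{y_{j4}})F(0)
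=c_0^{2k}\prod_{j=1}^k(L\omega_j)^{-2s}\cdot\E_*[\phi_nD_\theta].
\end{equation}
This proves the second statement.

Under $P_\beta$ and given the covariates, the $2n$ variables $\varepsilon_{\beta,i}u_y(X_i^\top\beta)$ and $\eta_i\tilde u_y(X_i^\top\beta)$ are independent and centered. They are bounded by $C\omega_1^{-s}\le Cn^{-1/2-1/(2d)}$. By the Cauchy--Schwarz inequality, the homogeneous part of $F$ of degree $r$ is therefore bounded on the cube by
\[
\binom{2n}{r}^{1/2}\bigl(Cn^{-1/2-1/(2d)}\bigr)^r\le\bigl(Cn^{-1/(2d)}\bigr)^r/\sqrt{r!}.
\]
Fix an integer $R\ge2k$ with $R\ge2d(r_k+1)$. The Taylor polynomial of degree $R$ of $F-\alpha$ is bounded on the cube by $\Delta(\phi_n)+Cn^{-r_k-1}$. All norms on the polynomials of degree at most $R$ in $4k$ variables are equivalent. Hence the left-hand side of \eqref{eq:deriv} is at most $C(\Delta(\phi_n)+n^{-r_k-1})$ in modulus. Now use \eqref{eq:rk}.
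\end{proof}

\begin{proposition}\label{p2}
$\E_*|\E_\theta D_\theta-D_0|^2\le Cn^k/L$.
\end{proposition}

\begin{proof}
Let $v_\beta(x)=1/4-(x^\top\beta)^2/16$ be the conditional variance of $Y$ under $P_\beta$, and put
\[
e_i=\frac{\varepsilon_{\beta_*,i}}{v_{\beta_*}(X_i)^{1/2}},\qquad
\delta_\beta(x)=\frac{x^\top(\beta-\beta_*)}{4v_{\beta_*}(x)^{1/2}},\qquad
w_\beta(x)=\frac{v_\beta(x)}{v_{\beta_*}(x)^{1/2}}.
\]
Then $|\delta_\beta|\le1/(L\sqrt n)$ and $0\le w_\beta\le1$. Checking both values of $Y_i$ gives
\[
\Lambda_\beta=\prod_i\bigl(1+\delta_\beta(X_i)e_i\bigr),\qquad \bigl(1+\delta_\beta(X_i)e_i\bigr)\varepsilon_{\beta,i}=w_\beta(X_i)e_i.
\]
Consequently,
\begin{equation}\label{eq:expand}
\E_\theta D_\theta-D_0=\sum_{\bi,\bi'}\ \sum_{T:\,T\cap\bi=\emptyset}Q_{T,\bi,\bi'}\prod_{i\in T\cup\bi}e_i\prod_{i\in\bi'}\eta_i.
\end{equation}
Here $T$ runs over subsets of $\{1,\dots,n\}$ and
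\[
Q_{T,\bi,\bi'}=\E_\theta\Bigl[\prod_{i\in T}\delta_\beta(X_i)\prod_{j=1}^kw_\beta(X_{i_j})e^{\im t_j\beta^\top(X_{i_j}-X_{i'_j})}\Bigr]-1\{T=\emptyset,\ \bi=\bi'\}\prod_{j=1}^kw_{\beta_*}(X_{i_j}).
\]
Let $I=\{j:i_j\notin\bi'\}$. We claim that
\begin{equation}\label{eq:claim}
\E_*|Q_{T,\bi,\bi'}|^2\le CL^{-1}n^{-|T|-|I|}.
\end{equation}

\emph{Case 1: $\bi=\bi'$.} The exponentials equal one. If $T\ne\emptyset$, the bound on $\delta_\beta$ gives \eqref{eq:claim}. If $T=\emptyset$, use $|w_\beta-w_{\beta_*}|\le C/L$.

\emph{Case 2: $\bi\ne\bi'$ and $I=\emptyset$.} Choose $j$ with $i_j\ne i_j'$. Integrating over $t_j$ first and then applying Jensen's inequality, we get
\[
|Q_{T,\bi,\bi'}|^2\le n^{-|T|}\,\E_\theta\min\Bigl\{1,\frac{2}{L\omega_j|\beta^\top(X_{i_j}-X_{i_j'})|}\Bigr\}^2.
\]
For each $\beta$, the density of $\beta^\top(X_{i_j}-X_{i_j'})$ is at most $C$. So the right-hand side has mean at most $Cn^{-|T|}/(L\omega_j)$.

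\emph{Case 3: $I\ne\emptyset$.} Condition on all covariates except $X_{i_j}$, $j\in I$. Each of these enters $Q_{T,\bi,\bi'}$ only through $w_\beta(X_{i_j})\exp(\im t_j\beta^\top X_{i_j})$. Moreover, $w_\beta(x)$ is a sum of $1+d^2$ products of a bounded function of $\beta$ and a bounded function of $x$. Hence $|Q_{T,\bi,\bi'}|$ is bounded by a sum of at most $C$ terms of the form
\[
Cn^{-|T|/2}\Bigl|\E_\theta\Bigl[W(\theta)\prod_{j\in I}e^{\im t_j\beta^\top X_{i_j}}\Bigr]\Bigr|,
\]
where $|W|\le1$ and $W$ does not depend on $X_{i_j}$, $j\in I$.

Take an integrable $\chi\ge0$ that dominates the density of $X$ and whose Fourier transform vanishes outside the unit ball. A multiple of the squared Fourier transform of a smooth symmetric density on the ball of radius $1/2$ will do. Replace the density of each $X_{i_j}$, $j\in I$, by $\chi$, and expand the square using an independent copy $\theta'$ of $\theta$. This yields
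\[
\E_*|Q_{T,\bi,\bi'}|^2\le Cn^{-|T|}\,\PP\bigl(\|t_j\beta-t_j'\beta'\|\le1\text{ for all }j\in I\bigr).
\]
Note that $\|t\beta-t'\beta'\|^2=(t-t')^2+tt'\|\beta-\beta'\|^2$. With $r=\max I$, the event thus implies $|t_j-t_j'|\le1$ for $j\in I$ and $\|\beta-\beta'\|\le1/(L\omega_r)$. Its probability is at most
\[
C\Bigl(\frac{\omega_0}{\omega_r}\Bigr)^{d-1}\prod_{j\in I}\frac1{L\omega_j}
=\frac{C}{L^{|I|}n^r}\prod_{j\le r,\,j\notin I}\omega_j\le\frac C{Ln^{|I|}}.
\]
Here we used $\omega_j\le n$ and the identity $\omega_1\cdots\omega_r(\omega_r/\omega_0)^{d-1}=n^r$, which follows from \eqref{eq:omega}. This proves \eqref{eq:claim}.

Given the covariates, distinct monomials in the $e_i$ and $\eta_i$ are orthonormal. A monomial in \eqref{eq:expand} with $|T|=h$ arises from at most $k!(h+k)^k$ triples $(T,\bi,\bi')$. There are at most $Cn^{k+|I|}$ pairs $(\bi,\bi')$ with a given $I$. Therefore
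\[
\E_*|\E_\theta D_\theta-D_0|^2\le\frac CL\sum_I\sum_{h\ge0}n^{k+|I|}\binom nh(h+k)^kn^{-h-|I|}\le\frac{Cn^k}L.\qedhere
\]
\end{proof}

\subsection*{Auxiliary results for the upper bound}

The first lemma is the counterpart of Proposition~\ref{p2}. It holds for arbitrary design points.

\begin{lemma}\label{lem:width}
Let $j\ge1$, $n\ge2$ and $N\le n$. Let $x_1,\dots,x_N$ lie in the unit ball, let $b$ be a unit vector, and let $1\le\tau_0\le\nu\le n$. Define $\tau_r$, $r\ge1$, by $\tau_r(\tau_r/\tau_{r-1})^{d-1}=\nu$. Then there is a linear space $W_j\subset(\R^N)^{\otimes j}$ with
\[
\dim W_j\le C\nu n^{j-1}\log^jn
\]
and the following property. For every unit vector $\beta$ with $\min_\pm\|b\pm\beta\|\le1/\tau_0$ and all $h_1,\dots,h_j$ with $\|h_t\|_s\le1$, the tensor with entries $\prod_{t=1}^jh_t(x_{i_t}^\top\beta)$ is within
\[
C(\tau_1\cdots\tau_j)^{-s}\log^jn
\]
of $W_j$ in the maximum norm. The constant $C$ depends on $d,s,j$ only.
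\end{lemma}

\begin{proof}
After reflecting the $h_t$ if necessary, $\beta$ lies in the spherical cap of radius $1/\tau_0$ around $b$. Put $\gamma(y)=\max(1,y/\tau_0)^{d-1}$. For $l\ge0$, the cap meets at most $C\gamma(2^l)$ half-open dyadic cubes of side $2^{-l}$. Let $\beta_l$ be the lower corner of the cube that contains $\beta$. Note that $\beta_l$ determines $\beta_0,\dots,\beta_{l-1}$.

The values of $\lfloor2^lx^\top\beta_l\rfloor$ partition the unit ball into at most $C2^l$ pieces, and on each piece $x^\top\beta$ varies by at most $C2^{-l}$. By Taylor's theorem, $h_t(x^\top\beta)$ is within $C2^{-ls}$ of a function $h_{t,l}(x)$ that is a polynomial in $x$ of degree at most $\ell$ on each piece. Set $h_{t,-1}=0$, and let $z_{t,l}\in\R^N$ be the vector of values of $h_{t,l}-h_{t,l-1}$ at the $x_i$. Then $\|z_{t,l}\|_\infty\le C2^{-ls}$, and $z_{t,l}$ lies in a space $E_l(\beta_l)$ of dimension at most $C2^l$ that depends on $h_t$ and $\beta$ only through $\beta_l$. The tensor to be approximated is
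\begin{equation}\label{eq:multi}
\sum_{l_1,\dots,l_j\ge0}z_{1,l_1}\otimes\dots\otimes z_{j,l_j}.
\end{equation}

For nonempty $I\subset\{1,\dots,j\}$, call a family of levels $(l_t)_{t\in I}$ with maximum $l^*$ \emph{admissible} if
\[
\gamma(2^{l^*})\prod_{t\in I}2^{l_t}\le\nu^{|I|}.
\]
For each admissible family and each possible value of $\beta_{l^*}$, form the tensor product with factor $E_{l_t}(\beta_{l_t})$ in the positions $t\in I$ and factor $\R^N$ in the other positions. Let $W_j$ be the sum of all these spaces. There are at most $C\log^jn$ admissible families, and each contributes at most $C\nu^{|I|}n^{j-|I|}\le C\nu n^{j-1}$ to the dimension.

A term of \eqref{eq:multi} belongs to $W_j$ if some subfamily of its levels is admissible. Suppose that none is, and let $y_1\le\dots\le y_j$ be the numbers $2^{l_t}$ in increasing order. Since $\tau_r\ge\tau_0$, we have, for every $r\le j$,
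\[
y_1\cdots y_r\,\gamma(y_r)>\nu^r=\tau_1\cdots\tau_r\,\gamma(\tau_r).
\]
It follows by induction that $y_1\cdots y_r\ge\tau_1\cdots\tau_r$. Indeed, if $y_r\ge\tau_r$, this follows from the statement for $r-1$. If $y_r<\tau_r$, it follows from the display, because $\gamma$ is nondecreasing. Thus the terms outside $W_j$ have $l_1+\dots+l_j\ge\log_2(\tau_1\cdots\tau_j)$, and their total norm is at most
\[
C\sum_{u\ge\log_2(\tau_1\cdots\tau_j)}(u+1)^{j-1}2^{-su}\le C(\tau_1\cdots\tau_j)^{-s}\log^jn.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:trig}
Let $\psi$ be a limit test of order $k$ and let $\delta\in(0,1)$. There are $p$ and a real-valued trigonometric polynomial $\tilde\psi$ on $\R^p$ that satisfies \eqref{eq:trig} and $\|\tilde\psi(\xi)-\psi(B)\|_{L^2}\le3\delta$.
\end{lemma}

\begin{proof}
Choose $p$ such that $\psi_1(\xi)=\E[\psi(B)\mid\xi_1,\dots,\xi_p]$ is within $\delta$ of $\psi(B)$ in $L^2$. The function $\psi_2=\alpha+(1-\delta)(\psi_1-\alpha)$ takes values in a compact subinterval of $(0,1)$. By Lemma~\ref{lem:order}, $\psi_2(\xi)-\alpha$ is orthogonal to the polynomials of degree less than $k$.

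There are trigonometric polynomials with values in the same subinterval that converge to $\psi_2$ in Gaussian $L^2$. To obtain them, approximate $\psi_2$ by a continuous function that equals $\alpha$ outside a cube, extend it periodically from a much larger cube, and take Fej\'er means. In particular, the real trigonometric polynomials are dense. So the linear map that sends such a function to its inner products with the monomials of degree less than $k$ is onto, and has a linear right inverse with finite-dimensional range. We can therefore make these inner products equal to those of $\psi_2$ by adding trigonometric polynomials whose supremum norms tend to zero. Far enough along the sequence, the first two conditions in \eqref{eq:trig} and the $L^2$ bound hold. The third condition follows by Gaussian integration by parts.
\end{proof}

From now on, constants may depend on $d,s,K,k$ and $\tilde\psi$, but not on $n$ or $P\in\cP$. An event has \emph{overwhelming probability} if its complement has probability $O(n^{-r})$ for every $r$, uniformly over $\cP$. The following estimator is a binned version of the score estimator of \citet{bgh}.

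\begin{lemma}\label{lem:index}
There is an estimator $\widehat\beta$, symmetric in $n$ observations and with values in a fixed set of $O(n^{d/2})$ unit vectors, such that $\min_\pm\|\widehat\beta\pm\beta\|\le Cn^{-1/2}\log n$ with overwhelming probability.
\end{lemma}

\begin{proof}
Put $w=n^{-1/2}$ and let $b$ range over a $w$-net of the unit sphere with $O(n^{d/2})$ elements. Let $M_b$ subtract means within the strips on which $\lfloor x^\top b/w\rfloor$ is constant. In this proof, $\bX$ is the $n\times d$ design matrix, $\bY=(Y_i)_{i\le n}$, $\bg=(g(X_i^\top\beta))_{i\le n}$ and $\|\cdot\|_n=n^{-1/2}\|\cdot\|$. Let $\widehat\beta$ be the first minimizer over the net of $\|n^{-1}\bX^\top M_b\bY\|$, and put $D(b)=n^{-1}\bX^\top M_b\bg$.

By Hoeffding's inequality given $\bX$, with overwhelming probability $\|n^{-1}\bX^\top M_b\bY-D(b)\|\le w\log n$ for all $b$. If $\|b-\beta\|\le w$, then $\|D(b)\|\le3Kw$. Hence $\|D(\widehat\beta)\|\le Cw\log n$.

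Now write $\beta=(\beta^\top b)b+\delta u$, with $u$ a unit vector orthogonal to $b$ and $\delta>0$; for $b=\pm\beta$ there is nothing to prove. Let $x_0$ be the center of the ball in Assumption~\ref{a1}. At least $c/w$ strips lie within $|b^\top(x-x_0)|\le1/(2K)$. In each of them, the two parts of the ball with $\pm u^\top(x-x_0)\ge1/(4K)$ have probability at least $cw$. With overwhelming probability, all these parts, for all $b$, contain at least $cnw$ observations. Then $\|M_b\bX u\|_n\ge c$. Since $\|M_b\bX b\|_n\le w$, we get $v:=\|M_b\bX\beta\|_n\ge c\delta-w$.

Writing within-strip covariances as sums over pairs and using Assumption~\ref{a2} gives $\beta^\top D(b)\ge v^2/K$ and $\|M_b\bg\|_n\le Kv$. Therefore
\[
\delta\|D(b)\|\ge\beta^\top D(b)-|b^\top D(b)|\ge v^2/K-Kwv.
\]
If $\delta$ exceeds a large multiple of $w$, the right-hand side is at least $c\delta^2$. So in all cases $\delta\le C(w+\|D(b)\|)$. Finally, $\min_\pm\|b\pm\beta\|\le\sqrt2\,\delta$.
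\end{proof}

We return to the notation of Section~\ref{sec:test}. Let $\cF$ be generated by the pilot sample and $X_1,\dots,X_N$, and write $\E'$ for conditional expectation given $\cF$. Given $\cF$, the variables $Y_1,\dots,Y_N,Z_1,\dots,Z_N$ are independent, and $\widehat\sigma$, the $\widehat F_i$, the groups and the $\Pi_j$ are fixed. Put $\bg=(g_i)=\E'\bY$, $\bh_l=\E'\bV_l$ and $\zeta_{i,l}=(\bV_l-\bh_l)_i$.

The function $f_l\circ\widehat F_i$ depends on $i$ only through the strip of $X_i$, and it is a step function with total variation at most $C$. Summation by parts and Assumption~\ref{a2} therefore show that there are functions $h_{l,t}$ with
\begin{equation}\label{eq:ridge}
(\bh_l)_i=h_{l,t}(X_i^\top\beta)\quad\text{if }X_i\in A_t,\qquad\|h_{l,t}\|_s\le C.
\end{equation}

\begin{lemma}\label{lem:pilot}
There is an event $\cE\in\cF$ of overwhelming probability on which
\begin{gather}
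\min_\pm\|\widehat\beta\pm\beta\|\le m^2/\sqrt n,\qquad\|M\bg\|+\max_{l\le p}\|M\bh_l\|\le Cm^2,\label{eq:E1}\\
\frac1n\sum_{i\le N}\sup_z|\widehat F_i(z)-H_z(X_i^\top\beta)|+|\widehat\sigma^2-\sigma^2|+\Bigl|\frac1n\sum_{i\le N}g_i(1-g_i)-\sigma^2\Bigr|\le\frac Cm.\label{eq:E2}
\end{gather}
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:index} with sample size $n_0$. It implies that $X^\top\beta$ varies by at most $Cm^2/\sqrt n$ within a group. With \eqref{eq:ridge}, this gives the second bound.

Call a strip $A_t$ heavy if its probability is at least $m^{-2}$. Apply the Hoeffding and Dvoretzky--Kiefer--Wolfowitz inequalities, with a union bound over the possible values of $\widehat\beta$. With overwhelming probability, every heavy strip contains at least $n_0/(2m^2)$ pilot observations, and its two estimates are uniformly within $1/m$ of $\PP(Y=1\mid X\in A_t)$ and $\PP(Z\le\cdot\mid X\in A_t)$. These are within $C/m$ of $g(x^\top\beta)$ and $H_\cdot(x^\top\beta)$ for $x\in A_t$, because $x^\top\beta$ varies by at most $C/m$ on $A_t$. The other strips have total probability at most $1/m$. By Hoeffding's inequality, with overwhelming probability they contain at most $2N/m$ of $X_1,\dots,X_N$, and $N^{-1}\sum_{i\le N}g_i(1-g_i)$ is within $1/m$ of $\sigma^2$. This proves \eqref{eq:E2}.
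\end{proof}

In the next three propositions, we work conditionally on $\cF$, and all bounds are uniform on $\cE$. By \eqref{eq:E1} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:means}
\sum_G\sum_{l\le p}|\E'S_{G,l}|\le Cm^4/\sqrt n.
\end{equation}

\begin{proposition}\label{p3}
Let $S=\sum_GS_G$, and let $S^0\in\R^p$ have coordinates $(\sigma\sqrt n)^{-1}\sum_{i\le N}\varepsilon_if_l(U_i)$. Then $\E'\|S-S^0\|^2\le C/m$ and $\E'\Phi_0^2\le C$. With overwhelming conditional probability, $|\Phi_0-\tilde\psi(S)|\le Cm^{-1/2}$.
\end{proposition}

\begin{proof}
Let $S_G^0$ be the contribution of group $G$ to $S^0$. With bars denoting means over $G$, the difference $\widehat\sigma\sqrt n\,S_{G,l}-\sigma\sqrt n\,S^0_{G,l}$ equals
\[
\sum_{i\in G}\bigl\{(M\bg)_i(M\bh_l)_i+(M\bg)_i\zeta_{i,l}+\varepsilon_i(M\bh_l)_i\bigr\}-|G|\,\bar\varepsilon\,\bar\zeta_l+\sum_{i\in G}\varepsilon_i\bigl(\zeta_{i,l}-f_l(U_i)\bigr).
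\]
We sum the conditional second moments of the three parts over the groups. By \eqref{eq:E1}, the first part gives at most $Cm^8$. The second gives at most $C$ per group, hence at most $Cn/m$ in total. In the third, $\zeta_{i,l}-f_l(U_i)$ is the centered version of $f_l(\widehat F_i(Z_i))-f_l(U_i)$, so \eqref{eq:E2} gives at most $Cn/m$. Using \eqref{eq:E2} also for $\widehat\sigma$, we obtain
\[
\sum_G\E'\|S_G-S_G^0\|^2\le C/m,\qquad\Bigl\|\sum_G\E'S_G^0S_G^{0\top}-I_p\Bigr\|\le C/m.
\]
The first statement follows from the independence of the groups and \eqref{eq:means}. It also follows that $\|\sum_G\E'S_GS_G^\top-I_p\|\le Cm^{-1/2}$. Hence
\[
\E'\Bigl|\prod_G(1+\im\lambda^\top S_G)\Bigr|^2=\prod_G\bigl(1+\E'(\lambda^\top S_G)^2\bigr)\le e^{C\|\lambda\|^2},
\]
which is the second statement.

Since $\|S_G\|\le Cm/\sqrt n$, Hoeffding's inequality gives $\|\sum_GS_GS_G^\top-I_p\|\le Cm^{-1/2}$ outside an event of conditional probability at most $C\exp(-cn/m^6)$. The last statement now follows from \eqref{eq:Phi0} and
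\[
\prod_G(1+\im\lambda^\top S_G)=\exp\Bigl\{\im\lambda^\top S+\tfrac12\sum_G(\lambda^\top S_G)^2+O(m^3/\sqrt n)\Bigr\}.\qedhere
\]
\end{proof}

\begin{proposition}\label{p4}
For $u=m^2$, we have $(\E'|\Phi_1|^u)^{1/u}\le C/m$.
\end{proposition}

\begin{proof}
Fix $j\le J$ and $\bl$, and put $\Gamma=\langle\mathbf y_j,\Pi_j\mathbf v_\bl\rangle$. Because of $R_j$, it is affine in each $\varepsilon_i$ and in each vector $\zeta_i=(\zeta_{i,l})_{l\le p}$ separately, and its total degree is at most $2j$.

We first pass to random signs. Given the data, draw $\varepsilon_i^*\in\{\pm1\}$ and $\zeta_i^*\in\{\pm1\}^p$, all independently, where the value $e$ has probability $(1+e\varepsilon_i)/2$ and $2^{-p}\{1+e^\top\zeta_i/(3p)\}$, respectively. This is possible since $|\zeta_{i,l}|\le3$. Given the data, $\varepsilon_i^*$ and $3p\zeta_i^*$ have means $\varepsilon_i$ and $\zeta_i$. Given $\cF$ only, all the signs are independent and symmetric. Let $\mathbf y^*$, $\mathbf v^*$ and $\Gamma^*$ be obtained by substituting $\varepsilon_i^*$ and $3p\zeta_i^*$ for $\varepsilon_i$ and $\zeta_i$. Then $\Gamma$ is the conditional mean of $\Gamma^*$ given the data, so $\E'|\Gamma|^u\le\E'|\Gamma^*|^u$.

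Bonami's inequality states that, for $u\ge2$, the $L^u$-norm of a polynomial of degree at most $r$ in independent symmetric signs is at most $(u-1)^{r/2}$ times its $L^2$-norm \citep[Theorem~9.21]{odonnell}. Let $\Sigma_1$ and $\Sigma_2$ be the conditional second moment matrices of $\mathbf y^*$ and $\mathbf v^*$. Since these tensors are independent,
\begin{equation}\label{eq:bonami}
(\E'|\Gamma|^u)^{2/u}\le u^{2j}\operatorname{tr}(\Pi_j\Sigma_1\Pi_j\Sigma_2)\le u^{2j}\operatorname{rank}(\Pi_j)\,\|\Sigma_1\|_{\rm op}\|\Sigma_2\|_{\rm op}.
\end{equation}

To bound $\Sigma_1$, take a unit tensor $T$ and expand $\langle T,\mathbf y^*\rangle=\langle R_jT,(M\bg+M\varepsilon^*)^{\otimes j}\rangle$ into $2^j$ terms. Each has the form $\langle T',(\varepsilon^*)^{\otimes r}\rangle$ with $\|T'\|\le\|M\bg\|^{j-r}$. Since $M$ acts within groups, $T'$ is supported on tuples whose groups are strictly increasing. The corresponding products of signs are orthonormal, so the term has $L^2$-norm $\|T'\|$. Thus $\|\Sigma_1\|_{\rm op}\le(1+\|M\bg\|)^{2j}\le Cm^{4j}$. The same argument gives $\|\Sigma_2\|_{\rm op}\le Cm^{4j}$.

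By Lemma~\ref{lem:width}, $\operatorname{rank}(\Pi_j)\le m^j\dim W_j\le Cn^jm^{2j-\kappa_0}$. So \eqref{eq:bonami} is at most $Cn^jm^{14j-\kappa_0}\le Cn^j/m^2$. Summing the finitely many terms of $\Phi_1$ completes the proof.
\end{proof}

\begin{proposition}\label{p5}
With $\kappa_1=2J(s\kappa_0+1)$, we have $|\E'(\Phi_0-\Phi_1)-\alpha|\le Cn^{-r_k}m^{\kappa_1}$.
\end{proposition}

\begin{proof}
The term of order $j$ in \eqref{eq:Phi0} equals $\sum_\bl b_\bl\sum_{G_1<\dots<G_j}\prod_tS_{G_t,l_t}$, and $|b_\bl|\le C^j$. By independence and \eqref{eq:means}, its mean is at most $(Cm^4/\sqrt n)^j$ in modulus. Since $J\ge2r_k$, the terms with $j>J$ contribute $o(n^{-r_k})$ in total.

For $k\le j\le J$, independence of distinct groups gives
\[
\E'\mathbf y_j=R_jM^{\otimes j}\bg^{\otimes j},\qquad\E'\mathbf v_\bl=R_jM^{\otimes j}(\bh_{l_1}\otimes\dots\otimes\bh_{l_j}).
\]
Apply Lemma~\ref{lem:width} on each of the sets $A_{t_1}\times\dots\times A_{t_j}$, using \eqref{eq:ridge} and \eqref{eq:E1}. As $R_jM^{\otimes j}$ is a contraction, both means are within Euclidean distance $Cn^{j/2}(\tau_1\cdots\tau_j)^{-s}m^j$ of the range of $\Pi_j$. Here $\tau_r=\nu^{1-q^r}\tau_0^{q^r}\ge\omega_r/m^{\kappa_0}$. The tensors $\mathbf y_j$ and $\mathbf v_\bl$ are independent. With $\Pi_j^\perp$ the complementary projection, \eqref{eq:rk} therefore yields
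\begin{align*}
n^{-j/2}\bigl|\E'\langle\mathbf y_j,\Pi_j^\perp\mathbf v_\bl\rangle\bigr|
&\le n^{-j/2}\|\Pi_j^\perp\E'\mathbf y_j\|\,\|\Pi_j^\perp\E'\mathbf v_\bl\|\\
&\le Cn^{j/2}(\omega_1\cdots\omega_j)^{-2s}m^{2j(s\kappa_0+1)}\le Cn^{-r_j}m^{\kappa_1}.
\end{align*}
Since $r_j\ge r_k$, the result follows.
\end{proof}

\subsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{t1}]
For \eqref{eq:main} we may assume that $\|a\|_2=1$, by scaling, and that $k\le n$, since otherwise the derivative is zero. Put $\delta_n=n^{r_k}\Delta(\phi_n)+1/n$. By \eqref{eq:D0} and Propositions~\ref{p1} and~\ref{p2}, for all $L\ge1$,
\begin{equation}\label{eq:tradeoff}
\left|\frac{d^k}{dt^k}\pi_n(P_*,ta)\Big|_{t=0}\right|\le CL^{-1/2}+CL^{2sk}\delta_n.
\end{equation}
If $\delta_n\le1$, take $L=\delta_n^{-2/(4sk+1)}$. If $\delta_n>1$, use that the derivative is at most $\sqrt{k!}$ in modulus, by \eqref{eq:D0} and the Cauchy--Schwarz inequality. This proves \eqref{eq:main}.

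If $\Delta(\phi_n)=0$, the second term in \eqref{eq:tradeoff} can be omitted, by Proposition~\ref{p1}. Letting $L\to\infty$, for each $k$, shows that the polynomial $t\mapsto\pi_n(P_*,ta)$ is constant. This is (iii).

For general $a\in\cA$, the parts of degree $j=0,1,\dots$ of the product in \eqref{eq:power} are orthogonal, with second moments at most $\|a\|_2^{2j}/j!$. So the polynomials $t\mapsto\pi_n(P_*,ta)$ are locally uniformly bounded on $\mathbb C$. Under the condition in (i), Vitali's theorem shows that their $k$th derivatives at $0$ converge to that of $t\mapsto\pi_\psi(ta)$. This limit is nonzero for some $a$, and (i) follows from \eqref{eq:main}.

Under the condition in (ii), the part of degree $0$ contributes $\alpha+o(1)$ to $\pi_n(P_*,a)$. The parts of degree $1,\dots,k$ contribute $o(1)$, by \eqref{eq:main} and the monotonicity of $r_j$. The remainder is centered, with variance at most $\sum_{j>k}\|a\|_2^{2j}/j!$, and $\phi_n$ has variance at most $1/4$. This gives (ii).
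\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
First fix $\tilde\psi$ as in Lemma~\ref{lem:trig} and put $\Phi=\Phi_0-\Phi_1$. By Proposition~\ref{p4} and Markov's inequality, on $\cE$ the event $|\Phi_1|>m^{-1/2}$ has conditional probability at most $(Cm^{-1/2})^{m^2}$. Together with Proposition~\ref{p3}, this shows that $|\Phi-\tilde\psi(S)|\le Cm^{-1/2}$ with overwhelming conditional probability. By \eqref{eq:trig}, we then have $\tilde\phi_n=\Phi$ for large $n$. Since $|\tilde\phi_n-\Phi|\le|\Phi|$ and $\E'\Phi^2\le C$ on $\cE$, the Cauchy--Schwarz inequality shows that $\E'|\tilde\phi_n-\Phi|=O(n^{-r})$ on $\cE$, for every $r$. Proposition~\ref{p5} and Lemma~\ref{lem:pilot} now give
\begin{equation}\label{eq:size}
\Delta(\tilde\phi_n)\le Cn^{-r_k}m^{\kappa_1}.
\end{equation}

Since $\tilde\psi$ is Lipschitz, Proposition~\ref{p3} also gives $\E_P(\tilde\phi_n-\tilde\psi(S^0))^2\to0$, uniformly over $\cP$. The product in \eqref{eq:power} has second moment at most $\exp(\|a\|_2^2)$, so we may replace $\tilde\phi_n$ by $\tilde\psi(S^0)$ when computing the limiting power. Under $P_{n,a}$, the vector $S^0$ is a sum of $N$ i.i.d.\ vectors of length $O(n^{-1/2})$. Its mean is $(N/n)\mu(a)$, where $\mu(a)=(\int af_l)_{l\le p}$, and its covariance matrix is $I_p+o(1)$. By the central limit theorem for triangular arrays, for every $t>0$,
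\begin{equation}\label{eq:pow}
\sup_{P\in\cP}\ \sup_{a\in\cA,\ \|a\|_\infty\le t}\bigl|\E_{P_{n,a}}\tilde\phi_n-\E\tilde\psi(\xi+\mu(a))\bigr|\to0.
\end{equation}

Finally, for $t=1,2,\dots$, choose $\tilde\psi_t$ within $1/t$ of $\psi$ in $L^2$. By \eqref{eq:limit} and the Cauchy--Schwarz inequality,
\[
|\E\tilde\psi_t(\xi+\mu(a))-\pi_\psi(a)|\le t^{-1}\exp(\|a\|_2^2/2).
\]
By \eqref{eq:size} and \eqref{eq:pow}, there are $n_1<n_2<\cdots$ with the following property. For $n\ge n_t$, the test \eqref{eq:test} built from $\tilde\psi_t$ has size error at most $n^{-r_k}m^{\kappa_1+1}$, and its supremum in \eqref{eq:pow} is at most $1/t$. Let $\phi_n$ be this test for $n_t\le n<n_{t+1}$, and let $\phi_n=\alpha$ for $n<n_1$. Both assertions follow, with $\kappa=\kappa_1+1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Balabdaoui et~al.(2019)]{bgh}
Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single-index model. \emph{Scand. J. Statist.} \textbf{46}, 517--544.

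\bibitem[Beran(1988)]{beran}
Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. \emph{J. Amer. Statist. Assoc.} \textbf{83}, 687--697.

\bibitem[Calonico et~al.(2022)]{ccf}
Calonico, S., Cattaneo, M.~D. and Farrell, M.~H. (2022). Coverage error optimal confidence intervals for local polynomial regression. \emph{Bernoulli} \textbf{28}, 2998--3022.

\bibitem[Chen et~al.(2026)]{chb}
Chen, D., Hore, R. and Barber, R.~F. (2026). Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751.

\bibitem[Durbin and Knott(1972)]{dk}
Durbin, J. and Knott, M. (1972). Components of Cram\'er--von Mises statistics. I. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{34}, 290--307.

\bibitem[Einmahl et~al.(2025)]{ekw}
Einmahl, J.~H.~J., Kojevnikov, D. and Werker, B.~J.~M. (2025). Testing for conditional independence in binary single-index models. arXiv:2512.19641.

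\bibitem[Hall(1992)]{hall}
Hall, P. (1992). \emph{The Bootstrap and Edgeworth Expansion}. Springer, New York.

\bibitem[Hall and Jing(1995)]{halljing}
Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry--Esseen theorems for Edgeworth expansion. \emph{Ann. Statist.} \textbf{23}, 363--375.

\bibitem[Kim et~al.(2022)]{kim}
Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. \emph{Ann. Statist.} \textbf{50}, 3388--3414.

\bibitem[Linnik(1968)]{linnik}
Linnik, Yu.~V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society, Providence.

\bibitem[McLeish(1974)]{mcleish}
McLeish, D.~L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} \textbf{2}, 620--628.

\bibitem[O'Donnell(2014)]{odonnell}
O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

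\bibitem[Robins et~al.(2008)]{robins08}
Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, 335--421. Institute of Mathematical Statistics.

\bibitem[Robins et~al.(2009)]{robins09}
Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Statist.} \textbf{3}, 1305--1321.

\bibitem[Shah and Peters(2020)]{shah}
Shah, R.~D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} \textbf{48}, 1514--1538.

\bibitem[Smolyak(1963)]{smolyak}
Smolyak, S.~A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Math. Dokl.} \textbf{4}, 240--243.

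\bibitem[Song(2009)]{song}
Song, K. (2009). Testing conditional independence via Rosenblatt transforms. \emph{Ann. Statist.} \textbf{37}, 4011--4045.

\end{thebibliography}

\end{document}
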